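# Gradient Descent Trains the Fourier Head: Polynomial Time with a Few Random Labels, and Exponentially Flat Plateaus Without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier head models a density as the squared modulus of a complex polynomial of degree $N$. Unlike the linear softmax head, it has a nonconvex loss. We show that it can nevertheless be trained to global optimality in polynomial time.

Our setting is a single label distribution and the unnormalized cross-entropy, with a small floor inside the logarithm. Suppose that there are at least $\mathrm{poly}(N)$ labels and that an inverse-polynomial fraction of them are uniformly random, as happens for samples from a density bounded below. Then, with high probability, perturbed gradient descent finds an $\varepsilon$-approximate maximum likelihood Fourier density in polynomially many steps, from any initialization of polynomial norm. No overparameterization is needed.

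The proof shows that all approximate second-order stationary points are nearly optimal. This fails without randomness: we construct evenly spread labels with a suboptimal point that is second-order stationary to precision $e^{-cN}$. With label smoothing, a mixture of two heads restores the guarantee on every dataset. We extend this to $n$-dimensional inputs, using at least $3n/2$ heads and comparing with self-normalized models of bounded norm.

## 1 Introduction

Sequence models are increasingly asked to predict quantities that live on a continuum. Gillman et al. (2025) proposed replacing the final linear layer of such a model by the *Fourier head*, which builds on the density model of De la Fuente et al. (2024). They reported gains in decision making and forecasting. Their theory concerns the densities that the layer can represent. It does not address whether training finds them.

This question matters when choosing a head. The cross-entropy of a linear head is convex in its logits. A Gaussian mixture head respects the continuous structure of the labels, but its likelihood can have bad local maxima (Jin et al., 2016). The Fourier head obtains nonnegativity by squaring, so its loss is also nonconvex. Can gradient descent train it efficiently?

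The closest earlier result is due to Legat, Yuan and Parrilo (2023). They proved that least-squares fitting of a univariate polynomial by a sum of two squares has no spurious second-order stationary points. That theorem concerns exact stationarity. An algorithm running in polynomial time only guarantees stationarity to inverse-polynomial precision.

**For the Fourier head, the precision required can be exponential in the worst case, but a small fraction of random labels makes it polynomial.** The proof traces every bad point to a near-triple root of the fitted density in the complex plane. Random labels make such roots too unlikely to occur at any approximately stationary point.

*We make three contributions.*

**Contribution #1:** We prove that perturbed gradient descent computes the maximum likelihood Fourier density to accuracy $\varepsilon$ in polynomial time, using one head (Theorem 3.2). We assume a single label distribution, sufficiently many labels, and an inverse-polynomial fraction of uniformly random labels. The loss is the floored, unnormalized cross-entropy. An arbitrary dataset can be brought into this form at a small cost in loss (Corollary 3.3).

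**Contribution #2:** We construct a deterministic dataset whose loss has an exponentially flat plateau at a constant height above the minimum (Theorem 4.1). Started there, the cubic-regularized Newton method takes exponentially many steps to leave.

**Contribution #3:** We show that extra heads can replace randomness. With label smoothing, two heads give a polynomial guarantee for every dataset. For $n$-dimensional inputs, $\lceil 3n/2\rceil$ heads compete with all self-normalized mixtures of polynomially bounded norm (Theorem 5.1).

## 2 The Training Problem

### 2.1 Training Problem: Motivation

Identify the label interval $[-1,1]$ with the unit circle $\mathbb T$, and let $\int$ denote the average over $\mathbb T$. Let $\mathcal P_N$ be the space of real trigonometric polynomials of degree at most $N$. A **Fourier density** is a nonnegative $p\in\mathcal P_N$ with $\int p=1$. Its cross-entropy on labels $y_1,\dots,y_M\in\mathbb T$ is
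$$\mathrm{CE}(p)=-\frac1M\sum_{i=1}^M\log p(y_i).$$
We write $\mathrm{CE}^*$ for the minimum over all Fourier densities.

Let $\mathcal A_N$ be the space of complex polynomials of degree at most $N$, with $\|a\|^2=\int|a|^2$. This is the Euclidean norm of the coefficients. The autocorrelation step of the Fourier head maps $a\in\mathcal A_N$ to $|a|^2/\|a\|^2$. By the Fejér–Riesz theorem, every Fourier density arises in this way. If the labels lie at $m>N$ equally spaced bin centers, the cross-entropy of the binned head is $\mathrm{CE}+\log m$.

Minimizing over $p$ is a convex problem, which could be given to a convex solver. A neural network instead takes gradient steps in $a$, and that is the procedure we study.

### 2.2 Training Problem: Definition

For a floor $\gamma>0$, the loss and the output density are
$$\Phi(a)=\|a\|^2-\frac1M\sum_{i=1}^M\log\big(|a(y_i)|^2+\gamma\big),\qquad p_a=\frac{|a|^2+\gamma}{\|a\|^2+\gamma}.\tag{2.1}$$
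The function $p_a$ is a Fourier density of degree at most $N$. Derivatives are taken in the $2N+2$ real coordinates of $a$.

> **Algorithm 1: Perturbed gradient descent** (Jin et al., 2021)
>
> INPUT: a starting point $a_0$, a step size $\alpha$, and a noise level.
>
> Repeat $a_{t+1}\leftarrow a_t-\alpha(\nabla\Phi(a_t)+\zeta_t)$, with independent isotropic Gaussian vectors $\zeta_t$.
>
> OUTPUT: the iterate with the smallest loss.

### 2.3 Training Problem: Considerations

**Normalization:** The loss uses $\|a\|^2$ in place of the logarithm of the normalizer. This is a standard device in density estimation (Silverman, 1982). Since $\log t\le t-1$,
$$1+\mathrm{CE}(p_a)\le\Phi(a)+\gamma.\tag{2.2}$$

**The floor:** The floor makes the gradient and Hessian globally Lipschitz. Our benchmark $\mathrm{CE}^*$ includes all Fourier densities, with no floor imposed on them.

**Size of the bounds:** The exponents below are absolute constants. They are large, and we have not optimized them.

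## 3 Theoretical Analysis of Training

### 3.1 "Stationarity": What Gradient Descent Guarantees

**Definition 3.1.** A point is **$\delta$-stationary** for $\Phi$ if $\|\nabla\Phi\|\le\delta$ and $\nabla^2\Phi\succeq-\delta I$ there.

We use the following theorem of Jin et al. (2021). Suppose that $\nabla\Phi$ is $\ell$-Lipschitz and $\nabla^2\Phi$ is $\rho$-Lipschitz. With a suitable step size and noise level, Algorithm 1 visits a point with $\|\nabla\Phi\|\le\epsilon$ and $\nabla^2\Phi\succeq-\sqrt{\rho\epsilon}\,I$ within
$$\tilde O\big(\ell\,(\Phi(a_0)-\inf\Phi)/\epsilon^2\big)\tag{3.1}$$
steps, except with a prescribed failure probability. The hidden factor is polylogarithmic in the dimension, the other parameters, and the inverse failure probability.

### 3.2 A Polynomial-Time Guarantee for One Head

**Theorem 3.2** (Trainability of the Fourier head). *There are absolute constants $C_1,\dots,C_4$ with the following property. Let*
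$$\Lambda\ge\max(2,N),\quad \gamma=\Lambda^{-C_1},\quad M\ge\Lambda^{C_2},\quad 0<\varepsilon\le\tfrac12,\quad \delta=(\varepsilon/M)^{C_3}.$$
*Suppose that at least $M/\Lambda$ labels are independent and uniform on $\mathbb T$. The remaining labels are arbitrary, but are chosen independently of these. With probability at least $1-\varepsilon-e^{-\sqrt M}$ over the labels, the following hold.*

1. *(**Approximate stationarity implies global optimality.**) Every $\delta$-stationary point of (2.1) satisfies $\mathrm{CE}(p_a)\le\mathrm{CE}^*+\varepsilon$.*
2. *(**Training takes polynomial time.**) From any $a_0$ with $\|a_0\|\le M$, Algorithm 1 with suitable parameters outputs a point satisfying this inequality after $(M/\varepsilon)^{C_4}$ steps, with probability at least $1-\varepsilon$ over its own noise.*

*Moreover, let $R$ be a fixed convex $C^2$ function on $\mathcal P_N$ whose gradient and Hessian have norm at most $\Lambda$ on $\mathcal C=\{g\ge0:\int g\le4\}$. With the same probability, every $\delta$-stationary point of $\Phi(a)+R(|a|^2)$ in the ball $\|a\|\le2$ is within $\varepsilon$ of the minimum of this loss over the ball.*

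The last statement allows convex penalties on the Fourier coefficients, such as the quadratic penalty used by Gillman et al. (2025).

**Corollary 3.3.**

1. *(**Sampled data.**) Theorem 3.2 holds for i.i.d. labels from any density bounded below by $2/\Lambda$, with an additional failure probability $e^{-\sqrt M}$.*
2. *(**Arbitrary data.**) Let $\Lambda\ge\max(4,N)$. Repeat any dataset until it has at least $\Lambda^{C_2}$ labels, and append uniform labels forming a fraction $\lambda\in[1/\Lambda,2/\Lambda]$ of the total. The density given by Theorem 3.2 with $\varepsilon=1/\Lambda$ has cross-entropy within $O(\log\Lambda/\Lambda)$ of optimal on the original dataset.*

Appendix A contains the proofs.

## 4 Toy Example: An Exponentially Flat Plateau

One might expect evenly spread labels to serve as well as random ones. They do not. Our example takes the quantiles of a density with a small frequency-modulated ripple. At the bad point the head outputs an essentially uniform density, and the phase of $a$ hides the ripple from the gradient and the Hessian.

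**Theorem 4.1** (Worst-case plateau). *There are absolute constants $c,N_0>0$ with the following property. For all $N\ge N_0$, $M\ge N^2$ and $0<\gamma\le1/2$, there are $M$ labels, with consecutive gaps between $\pi/M$ and $4\pi/M$, and a point $a_0\in\mathcal A_N$ such that:*

1. *(**The point is suboptimal.**) $\Phi(a_0)\ge\min\Phi+c$ and $\mathrm{CE}(p_{a_0})\ge\mathrm{CE}^*+c$.*
2. *(**Descent is exponentially weak below fourth order.**) The point $a_0$ is $e^{-cN}$-stationary. For all $\beta\in\mathcal A_N$ with $\sup_{\mathbb T}|\beta|\le1/10$,*
$$\Phi(a_0+\beta)\ge\Phi(a_0)-e^{-cN}-\int|\beta|^4.$$
3. *(**Second-order descent is slow.**) Start the cubic-regularized Newton method at $a_0$, with parameter at least $1$ and at least the Lipschitz constant of $\nabla^2\Phi$. Its first $e^{cN}$ iterates have loss at least $\min\Phi+c/2$.*

Thus Claim 1 of Theorem 3.2 is false for deterministic labels. We do not claim that Algorithm 1, with inverse-polynomial noise, is slow on this example. The proof is in Appendix B.

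## 5 Several Heads and Input-Dependent Densities

Now consider arbitrary pairs $(x_i,y_i)\in\mathbb R^n\times\mathbb T$ with $|x_i|\le1$. A mixture of $k$ heads has real-linear layers $A_1,\dots,A_k:\mathbb R^n\to\mathcal A_N$. Define a real symmetric matrix function $g$ and a conditional density by
$$x^\top g(y)x=\sum_{j=1}^k|(A_jx)(y)|^2,\qquad p_A(y\mid x)=\frac{x^\top g(y)x+\gamma}{x^\top(\int g)x+\gamma}.$$
We train the layers on
$$\Phi(A)=\frac1M\sum_i\Big[x_i^\top\big({\textstyle\int} g\big)x_i-\log\big(x_i^\top g(y_i)x_i+\gamma\big)\Big]+\lambda\int\big[\operatorname{tr}g-\log\det(g+\gamma I)\big].\tag{5.1}$$
For $n=1$, the last term is uniform label smoothing.

A **self-normalized competitor** is a model $p_*(y\mid x)=x^\top g_*(y)x$, built from any number of heads of degree $N$, such that $x_i^\top(\int g_*)x_i=1$ for every $i$.

**Theorem 5.1** (Extra heads replace randomness). *Suppose that $2k\ge3n$ and $\Lambda\ge\max(2,N,2k)$. There are choices of $\lambda,\gamma,\delta$, each a fixed negative power of $\Lambda$, such that the following holds for every dataset. Every $\delta$-stationary point of (5.1) satisfies*
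$$\mathrm{CE}(p_A)\le\mathrm{CE}(p_*)+1/\Lambda$$
*for all self-normalized competitors with $\int\operatorname{tr}g_*\le\Lambda$. From any initialization of norm at most $\Lambda$, Algorithm 1 achieves this bound with $\mathrm{poly}(\Lambda)$ gradient evaluations and probability at least $1-1/\Lambda$.*

Take $n=1$, $x_i=1$ and $k=2$. Every Fourier density is then a competitor. Two heads represent exactly the same densities as one, but with label smoothing they have no plateau like that of Theorem 4.1. The proof is in Appendix C.

## 6 Related Work

**Low-rank sums of squares:** The Fourier head is a real rank-two factorization in the sense of Burer and Monteiro (2003). Legat et al. (2023) settled the exact least-squares landscape by an algebraic argument and observed fast convergence experimentally. Like them, we examine directions that preserve the sum of squares to first order. Blekherman et al. (2024) studied exact stationary points on other varieties and found spurious ones for matrix polynomials on the boundary of the cone. Our results concern the precision of stationarity, which the running time depends on.

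Smoothed analyses of general semidefinite programs (Bhojanapalli et al., 2018; Cifuentes and Moitra, 2022) give polynomial bounds, but here they would require rank at least of order $\sqrt N$. We borrow their strategy of excluding bad points by a dimension count. Our count uses multiple complex roots and works at rank two. Averaging the Hessian over directions is also standard in this literature; see Mei et al. (2017).

**Squared models and phase retrieval:** With real amplitudes, squared linear models generically have a local maximum of the likelihood in every region of a hyperplane arrangement (Friedman et al., 2025). For complex band-limited amplitudes, Agarwal and Agarwal (2026) give a certificate that can verify the optimality of a computed solution. Huang et al. (2016) solve least-squares one-dimensional Fourier phase retrieval through a convex reformulation. Landscape guarantees for phase retrieval are known for Gaussian measurements (Sun et al., 2018) and for random masks with overparameterization (Cai et al., 2026). Our measurements are plain evaluations of a polynomial.

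## 7 Conclusion

For a single distribution with enough labels, a small fraction of uniformly random labels suffices for gradient descent to fit one Fourier head in polynomial time. Without randomness the loss can have exponentially flat plateaus, and a second head with label smoothing removes them. We leave open the trainability of a single head shared across general inputs, and the behavior of noisy gradient descent on worst-case labels.

## References

- R. Agarwal and A. Agarwal. Complex band-limited maximum likelihood: estimating the wave behind detected quanta. arXiv:2611.28572, 2026.
- M. Bakonyi and H. Woerdeman. *Matrix Completions, Moments, and Sums of Hermitian Squares*. Princeton, 2011.
- S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.
- G. Blekherman, R. Sinn, M. Velasco and S. Zhang. Spurious local minima in nonconvex sum-of-squares optimization. arXiv:2411.02208, 2024.
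- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.
- J.-F. Cai, Z. Jin, T. Wu and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.
- D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*, 2022.
- A. De la Fuente, S. Singh and J. Ballé. Fourier basis density model. *Picture Coding Symposium*, 2024.
- H. Friedman, B. Sturmfels and M. Wiesmann. Squared linear models. arXiv:2505.19351, 2025.
- J. Garnett. *Bounded Analytic Functions*. Springer, 2007.
- N. Gillman, D. Aggarwal, M. Freeman, S. Singh and C. Sun. Fourier head: helping large language models learn complex probability distributions. *ICLR*, 2025. arXiv:2410.22269.
- K. Huang, Y. Eldar and N. Sidiropoulos. Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. *IEEE Trans. Signal Process.* 64, 2016.
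- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM* 68, 2021.
- B. Legat, C. Yuan and P. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *SIAM J. Optim.* 33, 2023.
- S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
- B. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10, 1982.
- J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.* 18, 2018.
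- T. Trent. A new estimate for the vector valued corona problem. *J. Funct. Anal.* 189, 2002.

# Appendix

## A Proof of the Trainability Theorem, Theorem 3.2

### A.1 Definitions

We use matrix notation so that the first two lemmata also serve Theorem 5.1. One head corresponds to $n=1$ and $r=2$. For matrices, $|\cdot|$ is the Frobenius norm. For functions, $\|\cdot\|$ is the $L^2(\mathbb T)$ norm.

**Real coordinates.** Let $W=\{w\in\mathcal A_N:w=z^N\bar w\text{ on }\mathbb T\}$. Every $a\in\mathcal A_N$ is uniquely $u_1+iu_2$ with $u_1,u_2\in W$, and then $|a|^2=|u_1|^2+|u_2|^2$ on $\mathbb T$. So $k$ heads on $n$ inputs form a matrix $U\in W^{r\times n}$ with $r=2k$.

On $\mathbb T$ the matrix $u=z^{-N/2}U$ is real. Its sign ambiguity will play no role. We have $g=U^*U=u^\top u$. Let $\mathcal P$ be the space of real symmetric $n\times n$ matrices with entries in $\mathcal P_N$. For $\Delta\in\mathcal P$, write $\hat\Delta=z^N\Delta$, which is a polynomial of degree at most $2N$. In particular, $\hat g=U^\top U$.

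**Derivatives.** Our losses have the form $\Phi(U)=F(g)$ with $F$ convex. Put $L=\nabla F(g)\in\mathcal P$, and let $\Pi$ be the projection onto the frequencies $0,\dots,N$. Then
$$\nabla\Phi=2\Pi(UL),\qquad \nabla^2\Phi[\beta,\beta]=2\int\operatorname{tr}(\beta L\beta^*)+\nabla^2F[S,S],\quad S=U^*\beta+\beta^*U.\tag{A.1}$$
By convexity, our goal is to show that $L$ is small.

**An averaged Hessian.** The polynomials $w_1=(1+z^N)/2$ and $w_2=(1-z^N)/(2i)$ lie in $W$ and satisfy $|w_1|^2+|w_2|^2=1$ on $\mathbb T$. Let $\operatorname{Lap}\Phi$ be the sum of $\nabla^2\Phi[\beta,\beta]$ over the directions $\beta=w_je_\alpha e_l^\top$. If $\Phi$ is a function of one value $u(z)$, this is its Euclidean Laplacian. At a $1$-stationary point, $\operatorname{Lap}\Phi\ge-rn$.

**Polynomial bounds.** Let $D\ge\max(2,N,n,r)$. We call $U$ **$D$-regular** if $g\succeq I/D$ on $\mathbb T$ and
$$\|U\|,\ \|L\|,\ \|\nabla^2F(g)\|\le D.$$
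In Appendices A and C, both $x\lesssim y$ and $x=O(y)$ mean $|x|\le D^Cy$ for an absolute constant $C$. A quantity is **small** if it is at most $D^{-C}$ for a sufficiently large absolute $C$. For polynomials of degree at most $2N$, the $L^2$ norm controls the supremum norms of the polynomial and its first two derivatives on the unit disc, in this sense.

Fix a small $h$, equal to a negative power of $D$. For every $D$-regular $U$, we then have $|\hat g(z)^{-1}|\lesssim1$ on the annulus $1-h\le|z|\le1$.

**Prescribed roots.** For a tuple $Z=(z_1,\dots,z_s)$ in the open unit disc, let $\pi_Z(z)=\prod_j(z-z_j)$. For $js\le N$, put
$$X_j(Z)=|\pi_Z|^{2j}\,\mathcal P_{N-js}.$$
This subspace of $\mathcal P_N$ has codimension $2js$.

### A.2 Overview of Proof

The first lemma keeps stationary densities away from zero on the circle.

**Lemma A.1** (Spread labels act as a barrier). *Let $r\ge n+1$, $K\ge\max(2,N,r)$ and $\gamma\le K^{-24}$. Let*
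$$\Phi=\Phi_0-\int\log\det(g+\gamma I)\,d\nu,$$
*where the positive measure $\nu$ gives mass at least $\gamma^{2/3}/K$ to every arc of length $\gamma^{2/3}$. If $U$ is $1$-stationary, $\|U\|\le K$ and $\operatorname{Lap}\Phi_0(U)\le K$, then $g\succeq\gamma I$ on $\mathbb T$.*

The second lemma converts the Hessian inequality into information inside the disc. Since $UL=z^N\overline{UL}$ on $\mathbb T$, there is a polynomial matrix $q$ of degree less than $N$ such that
$$UL=z^{N+1}q+\Pi(UL)+\bar z\,\bar q\quad\text{on }\mathbb T.\tag{A.2}$$
Put $G=q^\top U\hat g^{-1}$. For $D$-regular $U$, this is analytic and $O(1)$ on the annulus.

**Lemma A.2** (Stationarity continues into the disc). *Let $U$ be $D$-regular and $\delta$-stationary, with $0<\delta\le1$.*

*(a) On the closed unit disc, $qU^\top-Uq^\top=O(\delta)$. On the annulus, $q=UG+O(\delta)$.*

*(b) For $\Delta\in\mathcal P$,*
$$\langle L,\Delta\rangle=\operatorname{Re}\frac1{\pi i}\oint_{\mathbb T}\operatorname{tr}(G\hat\Delta)\,dz+O(\delta\|\Delta\|).$$

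*(c) There are linear maps $E(z)$ on $\mathbb C^{r\times n}$, analytic in $|z|<1$, such that for $|z|\le1-h$ and every complex $r\times r$ matrix $X=-X^\top$,*
$$\|E(z)\|\lesssim1,\qquad |E(z)[XU(z)]+Xq(z)|\lesssim\sqrt\delta\,|X|.$$

For one head, it follows that $L$ is controlled by the near-triple roots of $\hat g$.

**Lemma A.3** (Only near-triple roots matter). *In Lemma A.2, let $n=1$ and $r=2$. Put $\tau=\delta^{1/16}$ and*
$$\mathcal E=\{|z|\le1-h:\ |\hat g(z)|,|\hat g'(z)|,|\hat g''(z)|\le\tau\}.$$
*Then $|\langle L,\Delta\rangle|\lesssim\sup_{\mathcal E}|\hat\Delta|+\tau\|\Delta\|$, where the supremum over the empty set is $0$.*

Next we replace $\mathcal E$ by a finite set.

**Lemma A.4** (Bad points have short descriptions). *In Lemma A.3, suppose that $\eta=\delta^{1/112}$ is small. Then either $\|L\|\lesssim\eta$, or there is a tuple $Z$ of $s$ points in $\{|z|\le1-h\}$, with $1\le s\le N/3$, such that*
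$$\operatorname{dist}\big(L,X_1(Z)^\perp\big)\lesssim\eta,\qquad \operatorname{dist}\big(g,X_3(Z)\big)\lesssim\eta.$$

In the second case, $Z$ and $L$ are described by $4s$ real parameters, while $g$ satisfies $6s$ real constraints. The last lemma turns this surplus of constraints into a probability bound. Let
$$F_\theta(g)=R(g)+\int g-\frac1M\sum_i\log(g(y_i)+\gamma),$$
where $\theta$ lists the angles of some of the labels and the other labels are fixed. Here $R$ and $\mathcal C$ are as in Theorem 3.2, and $R=0$ is allowed.

**Lemma A.5** (Each description is unlikely). *Let $D\ge\max(M,\Lambda,1/\gamma)$. Let $\theta$ be uniform on a cube of small side $\sigma$. Suppose that, for each $\theta$ in the cube, every angle is within $1/(4N)$ of some $\theta_i$. Fix $L_0\in\mathcal P_N$, a subspace $X\subset\mathcal P_N$ of codimension $d\ge2$, and $0<t\le\sigma$. Then*
$$\Pr\big[\exists g\in\mathcal C:\ \operatorname{dist}(g,X)\le t,\ \|\nabla F_\theta(g)-L_0\|\le t\big]\le(D^Ct/\sigma)^{d-1}.$$

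### A.3 Proving Theorem 3.2 Using the Lemmata

**Step 1: The labels are spread out.** Let $K=80\Lambda$, and choose $C_1$ so that $\gamma\le K^{-24}$. Divide $\mathbb T$ into $J=\lceil4\pi\gamma^{-2/3}\rceil$ equal cells. By the Chernoff bound, every cell contains at least $M/(2\Lambda J)$ uniform labels, except with probability $Je^{-M/(8\Lambda J)}$. For large $C_2$ this is at most $e^{-\sqrt M}$.

We work on this event. Every arc of length $\gamma^{2/3}$ contains a cell, so the empirical measure of the labels satisfies the hypothesis on $\nu$ in Lemma A.1. The cells have length at most $1/(4N)$.

**Step 2: Stationary points are regular.** When $R=0$, we have $\langle\nabla\Phi(a),a\rangle\ge2\|a\|^2-2$. So every $1$-stationary point has $\|a\|\le2$. For general $R$, this bound is assumed.

By (A.1), the function $\Phi_0=\|a\|^2+R(|a|^2)$ has $\operatorname{Lap}\Phi_0\le4+72\Lambda\le K$. Lemma A.1 gives $g\ge\gamma$. On $\mathcal C$, the gradient and Hessian of $F_\theta$ have norm at most $\Lambda+1+(2N+1)/\gamma^2$. For large $C_2$, all the stationary points under consideration are therefore $D$-regular with $D=M$.

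**Step 3: A union bound.** Subdivide the cells into equal arcs of a small length $\sigma\gtrsim1$. Condition on the arc containing each uniform label, and on all the other labels. The angles $\theta$ of the uniform labels are then uniform on a cube as in Lemma A.5.

Suppose that the second case of Lemma A.4 occurs at some stationary point. Round $Z$ to a tuple $Z'$ in an $\eta$-net of $\{|z|\le1-h\}$. There are at most $(3/\eta)^{2s}$ choices of $Z'$. Multiplication by $|\pi_{Z'}/\pi_Z|^{2j}$ maps $X_j(Z)$ onto $X_j(Z')$. For $j\le3$, this multiplier is $1+O(\eta)$ on $\mathbb T$. Hence both conclusions of Lemma A.4 also hold for $Z'$.

Now round $L$ to a point $L_0$ in an $\eta$-net of the ball of radius $D$ in $X_1(Z')^\perp$. There are at most $(3D/\eta)^{2s}$ choices of $L_0$. The event in Lemma A.5 then occurs with $X=X_3(Z')$, $d=6s$ and $t=D^C\eta$. For large $C_3$ we have $t\le\sigma$, and the total probability is at most
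$$\sum_{s\ge1}D^{C's}\,\eta^{-4s}\,\eta^{6s-1}\le\sum_{s\ge1}(D^{C'}\eta)^s\le\varepsilon.$$
Outside this event, every stationary point under consideration has $\|L\|\lesssim\eta$.

**Step 4: Convexity.** The set $\mathcal C$ has diameter $O(1)$, so $F_\theta(g)\le\min_{\mathcal C}F_\theta+O(\eta)$. For large $C_3$ this proves the statement about $R$.

Now let $R=0$. The function $f\mapsto\int f-\frac1M\sum_i\log f(y_i)$ is convex and has gradient $L$ at $f=g+\gamma$. Every Fourier density $p$ satisfies $\sup p\le2N+1$. Therefore
$$\Phi(a)+\gamma\le1+\mathrm{CE}(p)+O(\eta).$$
Together with (2.2), this proves Claim 1. It gives the same conclusion at every point whose loss is at most $\Phi(a)$.

The second and third derivatives of $v\mapsto\log(|v|^2+\gamma)$ are bounded by absolute multiples of $\gamma^{-1}$ and $\gamma^{-3/2}$. So $\nabla\Phi$ and $\nabla^2\Phi$ have Lipschitz constants $O(1)$. By (2.2), also $\Phi(a_0)-\inf\Phi\lesssim1$. Claim 2 follows from (3.1) with $\epsilon=\delta^2/\max(1,\rho)$. ∎

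*Proof of Corollary 3.3.* A density bounded below by $2/\Lambda$ is a mixture with a uniform component of weight $2/\Lambda$. At least $M/\Lambda$ labels come from this component, except with probability $e^{-M/(4\Lambda)}\le e^{-\sqrt M}$. Conditioning on the component of each label proves Claim 1.

For Claim 2, let $p_*$ be optimal for the original data, and compare the output with $(1-\lambda)p_*+\lambda$. On the appended labels, this competitor has cross-entropy at most $\log(1/\lambda)$, and the output has cross-entropy at least $-\log(2N+1)$. The excess on the original data is thus at most
$$-\log(1-\lambda)+\frac{\lambda\log((2N+1)/\lambda)+\varepsilon}{1-\lambda}.\qquad∎$$

### A.4 Proving the Lemmata

**Proof of Lemma A.1.** Put $\Xi=(u^\top u+\gamma I)^{-1}$. The second derivative of $\log\det(u^\top u+\gamma I)$ in a direction $b$ is
$$2\operatorname{tr}(\Xi b^\top b)-\operatorname{tr}(\Xi S\Xi S),\qquad S=u^\top b+b^\top u.$$
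Sum over the standard basis and use $\Xi g=I-\gamma\Xi$. The Laplacian is
$$2r\operatorname{tr}\Xi-2\operatorname{tr}(\Xi g)\operatorname{tr}\Xi-2\operatorname{tr}(\Xi^2g)=2(r-n-1)\operatorname{tr}\Xi+2\gamma(\operatorname{tr}\Xi)^2+2\gamma\operatorname{tr}\Xi^2.\tag{A.3}$$
This is at least $4\gamma/(\lambda_{\min}(g)+\gamma)^2$.

Suppose that $\sigma_{\min}(U(z_0))<\sqrt\gamma$ for some $z_0\in\mathbb T$. On the circle, $|U'|\le N\sqrt{N+1}\,\|U\|\le K^3$. So $\sigma_{\min}(U)\le2\sqrt\gamma$ on an arc of length $\gamma^{2/3}$, and there (A.3) is at least $4/(25\gamma)$. Consequently,
$$-K^2\le-rn\le\operatorname{Lap}\Phi\le K-\frac{4\gamma^{-1/3}}{25K}.$$
This contradicts $\gamma\le K^{-24}$. ∎

**Proof of Lemma A.2.** By (A.1), $\|\Pi(UL)\|\le\delta$.

(a) Multiply (A.2) on the right by $U^\top$. The left side is symmetric. The term $z^{N+1}qU^\top$ has only frequencies above $N$, and $\bar z\bar qU^\top$ has only frequencies below $N$. Taking antisymmetric parts and projecting onto frequencies above $N$ gives $qU^\top-Uq^\top=O(\delta)$. Multiplying on the right by $U\hat g^{-1}$ gives $q=UG+O(\delta)$.

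(b) Transpose (A.2) and multiply on the right by $U\hat g^{-1}$. On $\mathbb T$, the complex conjugate of $U\hat g^{-1}$ is $z^NU\hat g^{-1}$. We obtain
$$L=2\operatorname{Re}(z^{N+1}G)+O(\delta).$$
Pairing with $\Delta$ gives the claim.

(c) For $z\in\mathbb T$, let $\mathcal M(z)$ be the symmetric operator on $\mathbb R^{r\times n}$ with quadratic form
$$b\mapsto\operatorname{tr}(bLb^\top)+\delta|b|^2+D\,|u^\top b+b^\top u|^2.$$
Extend it complex-linearly. Its entries are trigonometric polynomials of degree at most $N$.

By (A.1) and stationarity, $\int\langle\mathcal M\beta,\beta\rangle\ge0$ for $\beta\in W^{r\times n}$. Any complex polynomial matrix of degree at most $N$ is $\beta_1+i\beta_2$ with $\beta_j\in W^{r\times n}$. The cross terms cancel, so the inequality holds for these matrices too. Thus the block Toeplitz matrix of Fourier coefficients $(\mathcal M_{j-l})_{0\le j,l\le N}$ is positive semidefinite.

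The matrix trigonometric moment theorem (Bakonyi and Woerdeman, 2011) says that this condition yields a positive semidefinite matrix measure $\Omega$ on $\mathbb T$ with $\Omega_j=\mathcal M_j$ for $|j|\le N$. Positivity gives $\|\Omega_j\|\le\|\Omega_0\|\lesssim1$ for all $j$. Define
$$E(z)=\sum_{j>N}\Omega_jz^{j-N-1}.$$
Then $\|E(z)\|\lesssim1$ for $|z|\le1-h$.

Let $V=XU$ with $X^\top=-X$. Since $u^\top Xu+(Xu)^\top u=0$, we have $\mathcal MV=XUL+\delta V$. As $V$ has degree at most $N$,
$$\int\langle d\Omega\,V,V\rangle=\int\langle\mathcal MV,V\rangle=\langle X\Pi(UL),V\rangle+\delta\|V\|^2\lesssim\delta|X|^2.$$
By the Cauchy–Schwarz inequality for $\Omega$, every Fourier coefficient of the measure $\Omega V$ is $O(\sqrt\delta\,|X|)$.

For $j>N$, split the sum $(\Omega V)_j=\sum_{l=0}^N\Omega_{j-l}V_l$ according to whether $j-l\le N$. The terms with $j-l\le N$ add up to $(\mathcal MV)_j=(XUL)_j$. Hence
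$$\sum_{j>N}(\Omega V)_j\,z^{j-N-1}=Xq(z)+E(z)[V(z)].$$
The left side is $O(\sqrt\delta\,|X|)$ for $|z|\le1-h$. ∎

**Proof of Lemma A.3.** Write $Q=q^\top U$, so that $G=Q/\hat g$. Apply Lemma A.2(c) with $X$ the rotation by a right angle. For $|z|\le1-h$, this gives $|q|\lesssim|U|+\sqrt\delta$. Lemma A.2(a) gives $|U||Q|\le|q||\hat g|+O(\delta|U|)$. Since $|\hat g|\le|U|^2$, we obtain
$$|Q|\lesssim|\hat g|+\sqrt\delta\qquad(|z|\le1-h).\tag{A.4}$$
This also holds where $U=0$, because there $Q=0$.

We now regularize the division and apply Stokes' theorem, as in $\bar\partial$ proofs of the corona theorem (Garnett, 2007). On $\mathbb T$, replacing $1/\hat g$ by $\overline{\hat g}/(|\hat g|^2+\delta)$ costs $O(\delta)$. So Lemma A.2(b) becomes
$$\langle L,\Delta\rangle=\operatorname{Re}\iint_{|z|<1}\hat\Delta\,\kappa\,dA+O(\delta\|\Delta\|),\qquad \kappa=\frac2\pi\,\frac{\delta\,Q\,\overline{\hat g'}}{(|\hat g|^2+\delta)^2}.$$
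On the annulus, $\kappa=O(\delta)$. On $|z|\le1-h$, (A.4) gives
$$|\kappa|\lesssim\frac{\delta|\hat g'|}{(|\hat g|^2+\delta)^{3/2}}\le\frac{\sqrt\delta\,|\hat g'|}{|\hat g|^2+\delta}.\tag{A.5}$$
A nonconstant polynomial of degree at most $2N$ takes each value at most $2N$ times. By a change of variables, the square of the right side of (A.5) has integral at most $2\pi N$. Thus $\iint|\kappa|^2\lesssim1$, and $\mathcal E$ contributes $O(\sup_{\mathcal E}|\hat\Delta|)$.

The rest of $\{|z|\le1-h\}$ is covered by three sets.

- Where $|\hat g|>\delta^{1/4}$, (A.5) gives $|\kappa|\lesssim\delta^{1/4}$.
- The set where $|\hat g|\le\delta^{1/4}$ and $|\hat g'|>\delta^{1/8}$ has area at most $2\pi N\delta^{1/4}$.
- The set where $|\hat g'|\le\delta^{1/8}$ and $|\hat g''|>\delta^{1/16}$ has area at most $2\pi N\delta^{1/8}$.

Both area bounds follow from $\iint_{|f|\le b}|f'|^2\,dA\le\pi b^2\deg f$. By Cauchy–Schwarz, the three sets contribute $O(\tau\|\Delta\|)$. ∎

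**Proof of Lemma A.4.** We have $\tau=\eta^7$. If $\mathcal E$ is empty, Lemma A.3 gives $\|L\|\lesssim\eta$. Assume that it is nonempty.

*Choosing the points.* We use a variant of Fekete's extremal construction. Let $\varrho(z,w)=|z-w|/|1-\bar wz|$. On $\mathcal E$ we have $1-\varrho^2\ge h^2/4$. Among all finite subsets $Z=\{z_1,\dots,z_s\}$ of $\mathcal E$, of any size, maximize
$$\eta^{-s}\prod_{i<j}\varrho(z_i,z_j).$$
A maximizer exists, because $\mathcal E$ is compact and this quantity tends to zero uniformly as $s\to\infty$. It is nonempty, because a singleton has value $1/\eta>1$.

Let $B$ be the Blaschke product with zero set $Z$, and let $B_j$ be $B$ without its $j$-th factor. Adding or deleting a point cannot increase the objective. Therefore
$$|B|\le\eta\ \text{ on }\mathcal E,\qquad |B_j(z_j)|\ge\eta\ \text{ for all }j.\tag{A.6}$$
The second inequality implies $s\le1+8h^{-2}\log(1/\eta)\lesssim1/\eta$.

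*The bound on $L$.* If $\Delta\in X_1(Z)$, then $\hat\Delta$ vanishes on $Z$. So $|\hat\Delta|\le|B|\sup_{\mathbb T}|\Delta|$ in the disc. Lemma A.3 and (A.6) give $|\langle L,\Delta\rangle|\lesssim\eta\|\Delta\|$. This is the first conclusion, once we verify below that $3s\le N$.

*Approximate divisibility.* Write $B=(z-z_j)c_j$. Then $|c_j(z_j)|\ge\eta$. Also $|c_j|\le1/h$ on the disc, so its first two derivatives at $z_j$ are $O(1)$. Since $z_j\in\mathcal E$, the Taylor coefficients of $\hat g/c_j^3$ at $z_j$ of orders $0,1,2$ are $O(\tau\eta^{-5})$.

The sum of the principal parts of $\hat g/B^3$ at the points of $Z$ is therefore $O(s\tau\eta^{-5})=O(\eta)$ on $\mathbb T$. Thus $\hat g$ is within $O(\eta)$ of $B^3H^\infty$ in the supremum norm.

*Exact divisibility with the correct degree.* By the Fejér–Riesz theorem, $g=|o|^2$ for some $o\in\mathcal A_N$ with no zeros in the closed disc. There, $|o|\ge D^{-1/2}$. Let $o^\sharp$ be the polynomial equal to $z^N\bar o$ on $\mathbb T$. Then
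$$\Psi=o^\sharp/o=\hat g/o^2$$
is a Blaschke product of degree $N$. By the previous step, $\Psi=B^3f+e$ with $f,e\in H^\infty$ and $\sup|e|\lesssim\eta$.

For a finite Blaschke product $\Theta$, let $\mathcal K_\Theta=H^2\ominus\Theta H^2$. This space has dimension $\deg\Theta$, and $\mathcal K_\Psi=\{b/o:\deg b<N\}$. For $v\in\mathcal K_{B^3}$ and $\chi\in H^2$,
$$|\langle v,\Psi\chi\rangle|=|\langle v,e\chi\rangle|\le\tfrac12\|v\|\|\chi\|.$$
So the orthogonal projection $\mathcal K_{B^3}\to\mathcal K_\Psi$ is bounded below by $1/2$. It follows that $3s\le N$. It also follows that the adjoint projection $\mathcal K_\Psi\to\mathcal K_{B^3}$ has a right inverse of norm at most $2$.

The projection of $\Psi$ onto $\mathcal K_{B^3}$ has norm $O(\eta)$. Choose $\varphi\in\mathcal K_\Psi$ with the same projection and $\|\varphi\|\lesssim\eta$. Then $\Psi-\varphi\in B^3H^2$. Hence $b=o^\sharp-o\varphi$ is a polynomial of degree at most $N$ divisible by $\pi_Z^3$. We conclude that $|b|^2\in X_3(Z)$ and $\||b|^2-g\|\lesssim\eta$. ∎

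**Proof of Lemma A.5.** Regard trigonometric polynomials as functions of the angle. By Bernstein's inequality and the spacing assumption,
$$\max_i|f(\theta_i)|\ge\tfrac12\sup|f|\qquad(f\in\mathcal P_{2N}).\tag{A.7}$$
In particular, $\nabla^2F_\theta[\Delta,\Delta]\gtrsim\|\Delta\|^2$ on $\mathcal C$.

Put $\Gamma(\theta,g)=\nabla F_\theta(g)$ and $T(\theta,g)=\partial_\theta\Gamma(\theta,g)$. Both maps are bounded and Lipschitz in $(\theta,g)$, with constants $O(1)$. The adjoint of $T$ is
$$(T^\top\Delta)_i=-\frac1M\Big(\frac{\Delta}{g+\gamma}\Big)'(\theta_i).$$
It annihilates $g+\gamma$. Apply (A.7) to the numerator $\Delta'(g+\gamma)-\Delta g'$. This shows that the derivative of $\Delta/(g+\gamma)$ is everywhere $O(|T^\top\Delta|)$. So $\Delta$ is within $O(|T^\top\Delta|)$ of a multiple of $g+\gamma$. Therefore $T$ has range $(g+\gamma)^\perp$, and its nonzero singular values are $\gtrsim1$.

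Call $(\theta,g)$ a *witness* if it satisfies the conditions in the lemma. The witnesses form a compact set, which we may assume is nonempty. Fix one, and let $T_0$ be the value of $T$ there. The range of $T_0$ is a hyperplane. So there is a subspace $Y$ of dimension $d-1$ such that
$$T_0Y\subset X^\perp,\qquad |\xi|\lesssim\|T_0\xi\|\quad(\xi\in Y).$$

For any two witnesses $(\theta,g)$ and $(\tilde\theta,\tilde g)$, put
$$\xi=\tilde\theta-\theta,\qquad x=\|g-\tilde g\|,\qquad v=\Gamma(\theta,g)-\Gamma(\theta,\tilde g).$$
Smoothness and strong convexity give $\|v\|\lesssim x$ and $x^2\lesssim\langle v,g-\tilde g\rangle$. The witness conditions give
$$v=\Gamma(\tilde\theta,\tilde g)-\Gamma(\theta,\tilde g)+O(t).$$
Hence $x\lesssim\|v\|\lesssim\sigma$. All witnesses are thus within $O(\sigma)$ of the fixed one, and so
$$v=T_0\xi+O(\sigma|\xi|+t).$$

Now suppose that $\xi\in Y$. Since $\sigma$ is small, the last display gives $|\xi|\lesssim x+t$. Also, $g-\tilde g$ is within $2t$ of $X$, which is orthogonal to $T_0\xi$. Therefore
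$$x^2\lesssim t|\xi|+(\sigma|\xi|+t)x\lesssim t^2+tx+\sigma x^2.$$
It follows that $x\lesssim t$ and $|\xi|\lesssim t$.

So each translate of $Y$ meets the set of bad $\theta$ in a set of diameter $O(t)$. Let the cube have dimension $M'\le M$. By the volume formula for zonotopes, its projection onto $Y^\perp$ has volume at most $\binom{M'}{d-1}\sigma^{M'-d+1}$. Fubini's theorem, followed by division by $\sigma^{M'}$, gives the bound. ∎

## B Proof of the Plateau Theorem, Theorem 4.1

In this appendix $O(\cdot)$ hides only absolute constants, and $N$ is large. We write $z=e^{i\theta}$ on $\mathbb T$.

**The construction.** Define
$$w(z)=\Big(1-\frac1{4z}\Big)^{1/4}\Big(1-\frac z4\Big)^{-1/4},\qquad \psi=z^{N+2}w^2+z^{-N-2}w^{-2}.$$
The function $w$ is analytic and nonzero on $1/4<|z|<4$, and $|w|=1$ on $\mathbb T$. The $j$-th Laurent coefficient of any fixed integer power of $w$ is $O(2^{-|j|})$. On $\mathbb T$, the function $\psi$ is real, $|\psi|\le2$, and $\int\psi=O(2^{-N})$. Put
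$$f=1-\frac{\psi-\int\psi}{32},\qquad \phi(\theta)=\int_0^\theta f(e^{it})\,dt,$$
where the second integral is unnormalized. Take the labels $y_j=e^{i\theta_j}$ with $\phi(\theta_j)=2\pi j/M$. Since $7/8\le f\le9/8$, their gaps are as claimed.

Let $k=\lfloor N/2\rfloor$, $\alpha=z^k/w$ and $s_0=\sqrt{1-\gamma}$. Define $a_0=s_0\Pi\alpha$. Then $a_0=s_0\alpha+O(\omega)$ uniformly on $\mathbb T$, where $\omega=e^{-N/4}$.

**Quadrature.** Let $\mathbb E$ denote the average over the labels. Suppose that $H$ is periodic, analytic and $O(1)$ on the strip $|\operatorname{Im}\theta|\le1/N$. Poisson summation applied to $H\circ\phi^{-1}$ gives
$$\mathbb EH=\sum_{l\in\mathbb Z}\int Hfe^{ilM\phi}.$$
On the strip, $|f-1|\le1/2$. Shifting the contour to the appropriate edge bounds each term with $l\ne0$ by $O(e^{-|l|M/(2N)})$. As $M\ge N^2$,
$$\mathbb EH=\int Hf+O(\omega).\tag{B.1}$$

**Proof of Claim 1.** In the binomial expansion of $w^2$, every contribution to the coefficient of $z^{-2}$ is negative, and the first is $-1/128$. Hence $\int\psi\cos N\theta\le-2^{-7}+O(\omega)$. By (B.1), $\mathbb E\cos N\theta\ge2^{-12}-O(\omega)$.

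Let $p_*=1+2^{-13}\cos N\theta$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\mathrm{CE}(p_*)\le-2^{-26}+O(\omega)$. By the Fejér–Riesz theorem, $p_*-\gamma=|a_*|^2$ for some $a_*\in\mathcal A_N$, and $\Phi(a_*)=1-\gamma+\mathrm{CE}(p_*)$. On the other hand, $\Phi(a_0)=1-\gamma+O(\omega)$ and $\mathrm{CE}(p_{a_0})=O(\omega)$. ∎

**Proof of Claim 2.** Let $\sup|\beta|\le1/10$ and $t=\beta/\alpha$. The essential identity is
$$\int\psi\,t^2=\int\beta^2\big(z^{N+2-2k}w^4+z^{-N-2-2k}\big)=0.\tag{B.2}$$
Indeed, $w^4$ has only frequencies at least $-1$, so the first product has only positive frequencies. The second has only negative frequencies.

The decay of the Laurent coefficients also gives
$$\int\psi\,t=\int\beta\big(z^{N+2-k}w^3+z^{-N-2-k}w^{-1}\big)=O(\omega).$$

Put $\Delta=2s_0\operatorname{Re}t+|t|^2$. Then $|s_0\alpha+\beta|^2+\gamma=1+\Delta$ and $|\Delta|\le1/4$. Since $s_0^2\ge1/2$, we have $(\operatorname{Re}t)^2\le\Delta^2+|\beta|^4$. The identity $|t|^2=2(\operatorname{Re}t)^2-\operatorname{Re}t^2$ and (B.2) now give
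$$\int\psi\Delta=2\int\psi\,(\operatorname{Re}t)^2+O(\omega)\ge-4\int\big(\Delta^2+|\beta|^4\big)-O(\omega).$$

Both $\Delta$ and $\Delta^2$ extend to analytic functions that are $O(1)$ on the strip. Using (B.1) and $\log(1+\Delta)\le\Delta-\Delta^2/3$, we obtain
$$\begin{aligned}\Phi(a_0+\beta)-\Phi(a_0)&=\int\Delta-\mathbb E\log(1+\Delta)+O(\omega)\\&\ge\frac1{32}\int\psi\Delta+\frac14\int\Delta^2-O(\omega)\\&\ge-\frac18\int|\beta|^4-O(\omega).\end{aligned}\tag{B.3}$$

In this region the arguments of the logarithms exceed $1/2$. So the derivatives of $\Phi$ up to order three are at most $N^C$. Apply (B.3) and Taylor's theorem to $\pm\beta$ with $\|\beta\|=\rho:=\omega^{1/4}$. This gives
$$\pm\langle\nabla\Phi(a_0),\beta\rangle+\tfrac12\nabla^2\Phi(a_0)[\beta,\beta]\ge-N^{C'}\rho^3.$$
Hence $a_0$ is $N^{C''}\rho$-stationary. ∎

**Proof of Claim 3.** With parameter $\mu\ge1$, the method takes the step $\beta$ minimizing
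$$\langle\nabla\Phi,\beta\rangle+\tfrac12\nabla^2\Phi[\beta,\beta]+\tfrac\mu6\|\beta\|^3.$$
When $\mu$ is at least the Lipschitz constant of the Hessian, this step lowers the loss by at least $\mu\|\beta\|^3/12$ (Nesterov and Polyak, 2006).

Every point within $\rho$ of $a_0$ is $N^C\rho$-stationary. The minimum of the cubic model is nonpositive, so a step from such a point has length at most $N^{C'}\sqrt\rho$.

Suppose that the total path length first reaches $\rho$ after $J$ steps, and call this length $\ell$. Then $\rho\le\ell\le N^{C''}\sqrt\rho$. By Hölder's inequality, the loss has fallen by at least $\ell^3/(12J^2)$. By (B.3), it has fallen by at most $O(N\ell^4)$. Thus $J^{-2}=O(N\ell)$, and $J$ is exponential in $N$. All earlier iterates lie within $\rho$ of $a_0$, so Claim 1 and (B.3) finish the proof. ∎

## C Proof of the Several-Head Theorem, Theorem 5.1

We use two published results.

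- **Matrix Fejér–Riesz theorem** (Bakonyi and Woerdeman, 2011). A matrix trigonometric polynomial that is positive definite on a circle equals $\Theta^*\Theta$ there, for a polynomial matrix $\Theta$ invertible on the closed disc.
- **Corona theorem with Uchiyama's bound** (see Trent, 2002). Suppose that analytic functions on a disc satisfy $\mu^2\le\sum_j|f_j|^2\le1$. Then there are analytic $t_j$ with $\sum_jf_jt_j=1$ and $(\sum_j|t_j|^2)^{1/2}\le C\mu^{-2}\log(e/\mu)$. The constant does not depend on the number of functions.

**Lemma C.1** (Extra rows force a small gradient). *If $r\ge3n$ and $U$ is $D$-regular and $\delta$-stationary, with $0<\delta\le1$, then $\|L\|\lesssim\delta^{1/7}$.*

*Proof.* Work on the circle $|z|=1-h$. Factor $\delta I+\bar UU^\top=\Theta^*\Theta$ there, so that $|\Theta y|^2=\delta|y|^2+|U^\top y|^2$.

Given $y\in\mathbb C^r$ and $v\in\mathbb C^n$, put $x=U\hat g^{-1}v$ and $X=yx^\top-xy^\top$. Then $XU=yv^\top-x(y^\top U)$. Parts (a) and (c) of Lemma A.2 give
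$$\big|E[yv^\top]+yv^\top G\big|\lesssim|\Theta y|\,|v|.\tag{C.1}$$

Let $f=\sqrt{\delta/r}\,\Theta^{-1}$. Then $|f|\le1$ on the circle, and hence inside it. Since $\bar UU^\top$ has rank at most $n$, the maximum principle gives $|\det\Theta|\le\delta^{(r-n)/2}D^{Cn}$ throughout the disc. Therefore
$$|f|\ge\sqrt r\,|\det f|^{1/r}\gtrsim\delta^{n/(2r)}\ge\delta^{1/6}.$$

Apply the corona theorem to the entries of $f$. It gives a bounded analytic matrix $T$ with $\operatorname{tr}(fT)=1$ and $|T|\lesssim\delta^{-1/3}\log(e/\delta)$. So $Y=fT$ satisfies
$$\operatorname{tr}Y=1,\qquad |\Theta Y|\lesssim\delta^{1/6}\log(e/\delta)\lesssim\delta^{1/7}.$$
Apply (C.1) to $y=Ye_\alpha$, take row $\alpha$, and sum over $\alpha$. Almost everywhere on the circle,
$$v^\top G=-\sum_\alpha e_\alpha^\top E[Ye_\alpha v^\top]+O(\delta^{1/7}|v|).$$
The sum is bounded and analytic on $|z|<1-h$. Move the contour in Lemma A.2(b) to $|z|=1-h$. By Cauchy's theorem, the analytic part contributes nothing, and $|\langle L,\Delta\rangle|\lesssim\delta^{1/7}\|\Delta\|$. ∎

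*Proof of Theorem 5.1.* Let $r=2k$, $\lambda=\Lambda^{-C_5}$, $K=\Lambda^4/\lambda$ and $\gamma=K^{-24}$.

For the loss (5.1), $\langle\nabla\Phi,U\rangle\ge2\lambda\|U\|^2-2-2\lambda n$. So a $1$-stationary point has $\|U\|\le2n/\lambda\le K$. By the scalar case of (A.3), each term $-\log(|u(y_i)x_i|^2+\gamma)$ has nonpositive Laplacian. The quadratic terms contribute at most $4rn\le K$ to $\operatorname{Lap}\Phi$.

Lemma A.1 therefore applies, with $\nu$ equal to $\lambda$ times the uniform measure. It gives $g\succeq\gamma I$. The point is thus $D$-regular with $D$ a fixed power of $1/\gamma$, and Lemma C.1 gives $\|L\|\lesssim\delta^{1/7}$.

By convexity, $F(g)\le F(g_*)+O(\delta^{1/7})$. The smoothing term is nonnegative at $g$, because $t-\log(t+\gamma)\ge1-\gamma$. At $g_*$ it is at most $\lambda(\Lambda+n\log(1/\gamma))$. Applying $\log t\le t-1$ as in (2.2), and using self-normalization, we get
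$$\mathrm{CE}(p_A)\le\mathrm{CE}(p_*)+\gamma+\lambda\big(\Lambda+n\log(1/\gamma)\big)+O(\delta^{1/7}).$$
Choose $C_5$ large, and then take $\delta$ to be a sufficiently large negative power of $\Lambda$. The excess is then at most $1/\Lambda$.

Finally, both $(u^\top u+\gamma I)^{-1/2}$ and $u(u^\top u+\gamma I)^{-1/2}$ are $O(1)$, uniformly in $u$. So the second and third derivatives of $\log\det(u^\top u+\gamma I)$ are globally $O(1)$, and the same holds for the other terms of (5.1). The initial gap is also $O(1)$. The bound on $\mathrm{CE}(p_A)$ used only an upper bound on the loss, so it passes to the iterate of smallest loss. The running time follows from (3.1). ∎
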